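# Forecasting with many predictors under a Gaussian prior: is one linear equation enough to obtain the rate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence rate obtained by De Mol, Giannone and Reichlin (2006) for Bayesian regression forecasts in large panels. The assumptions are theirs: an approximate factor structure with pervasive factors, uniformly $\sqrt T$-consistent sample covariances, and a Gaussian prior whose covariance has bounded condition number. We apply the regularized inverse to the current predictors rather than to the vector of sample covariances. One premultiplication of the resulting equation displays the three terms of the rate, and no regression coefficient has to be analyzed. The bound holds in mean absolute error and for any amount of shrinkage.

JEL Classification: C11, C13, C38, C53

Keywords: Bayesian regression, ridge regression, approximate factor models, large cross-sections

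## 1 Introduction

When a few factors drive a large panel, a forecaster can estimate them by principal components (Stock and Watson, 2002), or keep every predictor and shrink the coefficients. De Mol, Giannone and Reichlin (2006), henceforth DGR, justified the second option. They showed that, under an approximate factor structure, the forecast from a suitably tight Gaussian prior converges to the one based on the true factors, and they gave a rate in the cross-sectional size $n$ and the sample size $T$.

Their proof has two stages. The first solves a population ridge problem and bounds its coefficients and its bias. The second shows that the sample coefficients are close to the population ones. The journal version of the paper is De Mol et al. (2008).

Later work has addressed other models and faster rates. Carrasco and Rossi (2016) derive rates for ridge and related methods, and He (2024) uses random matrix theory to study ridge in factor-augmented models. De Mol et al. (2024) and Boot and Keijsers (2025) give conditions under which ridge matches the rate of principal components. Boot and Keijsers work with a spherical prior and with idiosyncratic errors built linearly from an i.i.d. array. The result of DGR requires neither, and it is the result considered here.

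We prove it, under the original assumptions, in a single stage. The forecast is a bilinear form in the current predictors and the sample covariances with the target, so the regularized inverse can be attached to either vector. Attaching it to the covariances gives the regression coefficients, which need a careful analysis. Attaching it to the predictors gives a vector for which the crudest norm bound suffices. The equation defining this vector reduces in one line to an $r$-dimensional identity, where $r$ is the number of factors, and the three terms on its right-hand side are the three terms of the rate.

This rearrangement is our contribution, and the tools are classical. We weight the loadings by an inverse noise covariance, as in the factor scores of Bartlett (1937) and Thomson (1951) and in Lemma 1 of DGR. The removal of idiosyncratic noise by diversified weights goes back to Chamberlain and Rothschild (1983). Substituting the factor model into the equation that defines an estimator is standard for principal components (Bai, 2003; Bai and Ng, 2020). The moment bound for the sample covariances is Lemma 2 of DGR, and we reprove it.

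Section 2 defines the forecast and rewrites it. Section 3 states the assumptions and the result, and Section 4 concludes. Appendix A contains the complete proof, and Appendix B compares it with the two-stage argument.

## 2 Two readings of the Bayesian forecast

Let $X_t$ stack the current values and $p$ lags of $n$ zero-mean, covariance stationary series, so that its dimension is $N=n(p+1)$. The target is $y_{t+h}$, and $p$ and $h$ are fixed. A sample of size $T$ provides $m=T-h-p$ pairs $(X_t,y_{t+h})$, collected in the $m\times N$ matrix $X$ and the $m\times1$ vector $y$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ for the semidefinite order on symmetric matrices.

Take the prior $\beta\sim\mathcal N(0,\Phi_0)$, where $\Phi_0$ is nonrandom and positive definite and may depend on $n$ and $T$. With a Gaussian likelihood of fixed variance $\sigma_u^2>0$, the posterior mean is

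$$\hat\beta^{bay}=(X'X+\sigma_u^2\Phi_0^{-1})^{-1}X'y=(S_x+P)^{-1}S_{xy},$$

where $S_x=X'X/m$, $S_{xy}=X'y/m$ and $P=\sigma_u^2\Phi_0^{-1}/m$. Normality serves only to define the estimator. The amount of shrinkage is measured by

$$\nu=\lambda_{min}(P)=\frac{\sigma_u^2}{m\|\Phi_0\|}. \tag{1}$$

The forecast is $X_T'(S_x+P)^{-1}S_{xy}$. The usual reading groups the last two factors into $\hat\beta^{bay}$. We group the first two instead, and define $w$ by

$$(S_x+P)\,w=X_T. \tag{2}$$

Since $S_x+P$ is symmetric and $S_x+P\succeq\nu I_N$, every sample satisfies

$$X_T'\hat\beta^{bay}=S_{xy}'w,\qquad \|w\|\le\frac{\|X_T\|}{\nu}. \tag{3}$$

Nothing else about the estimator will be used.

## 3 Theory

The data follow the factor model

$$X_t=\Lambda F_t+\xi_t,\qquad y_{t+h}=\gamma F_t+u_{t+h}.$$

Here $F_t$ has fixed dimension $r$, $\Lambda$ is a nonrandom $N\times r$ matrix, $\gamma$ is a fixed row vector, $\mathbb E F_tF_t'=I_r$ and $\mathbb E\,\xi_t\xi_t'=\Psi$. The factors are orthogonal to $\xi_t$, and the unforecastable error $u_{t+h}$ is orthogonal to $F_t$ and $X_t$. The population covariances are therefore $\Lambda\Lambda'+\Psi$ and $\Lambda\gamma'$. We define the sampling errors $E_x=(e_{x,ij})$ and $E_{xy}=(e_{xy,i})$ by

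$$S_x=\Lambda\Lambda'+\Psi+E_x,\qquad S_{xy}=\Lambda\gamma'+E_{xy}. \tag{4}$$

The assumptions, with the labels used by DGR, are the following.

**CR1)** $\liminf_{n\to\infty}\frac1n\lambda_{min}(\Lambda'\Lambda)>0$ and $\limsup_{n\to\infty}\frac1n\lambda_{max}(\Lambda'\Lambda)<\infty$.

**CR2)** $\liminf_{n\to\infty}\lambda_{min}(\Psi)>0$ and $\limsup_{n\to\infty}\lambda_{max}(\Psi)<\infty$.

**A1)** There is a finite $K$ such that $T\,\mathbb E e_{x,ij}^2\le K$ and $T\,\mathbb E e_{xy,i}^2\le K$ for all $i$, $j$, $n$ and $T$.

Limits are taken along any sequence with $n,T\to\infty$, at arbitrary relative speed. No independence between $X_T$ and the estimation sample is assumed.

**Proposition.** *Suppose that A1, CR1 and CR2 hold and that $\liminf\lambda_{min}(\Phi_0)/\|\Phi_0\|>0$. Then, as $n,T\to\infty$,*

$$\mathbb E\left|X_T'\hat\beta^{bay}-\gamma F_T\right|=O\left(\frac1{nT\|\Phi_0\|}+\frac1{\sqrt n}+n\sqrt T\,\|\Phi_0\|\right).$$

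*In particular,*

$$X_T'\hat\beta^{bay}=\gamma F_T+O_p\left(\frac1{nT\|\Phi_0\|}\right)+O_p\left(\frac1{\sqrt n}\right)+O_p\left(n\sqrt T\,\|\Phi_0\|\right).$$

The second display is the Proposition of DGR. They state it under the further conditions $nT\|\Phi_0\|\to\infty$ and $n\sqrt T\|\Phi_0\|\to0$. These make the bound vanish, but we do not need them to prove it.

Their recommended prior has $\|\Phi_0\|$ proportional to $n^{-1}T^{-1/2-\delta}$ with $0<\delta<1/2$. The three terms are then of orders $T^{\delta-1/2}$, $n^{-1/2}$ and $T^{-\delta}$, which gives their rate:

$$\min\left\{\sqrt n,\;T^{\delta},\;T^{1/2-\delta}\right\}\left(X_T'\hat\beta^{bay}-\gamma F_T\right)=O_p(1).$$

To see the mechanism, note that by (3) and (4) the forecast equals $\gamma\Lambda'w$ plus a sampling error. The vector $\Lambda'w$ thus acts as an implicit estimate of $F_T$. In equation (2), the factor part of the left-hand side is $\Lambda(\Lambda'w)$ and that of the right-hand side is $\Lambda F_T$. A weighted cross-sectional average of the equation preserves these two parts and makes the others small, which forces $\Lambda'w$ to be close to $F_T$.

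## 4 Conclusions and open questions

Under the assumptions of DGR, the rate of the Gaussian-prior forecast follows from one weighted average of one linear equation, together with second-moment bounds. Spherical and non-spherical priors are covered by the same lines.

We have not sought to improve the rate, which is at best $\min\{\sqrt n,T^{1/4}\}$. Identity (6) below is exact, and sampling error enters the forecast error only through the terms $AE_xw$ and $E_{xy}'w$. It would be useful to know whether sharper bounds on these two terms, under stronger assumptions on dependence, give an equally short proof of the faster rates in the later literature.

## 5 Appendix A: proof of the Proposition

Throughout, $n$ and $T$ are large, and $c$ and $C$ are positive constants that depend on neither.

**The weights.** Define the nonrandom quantities

$$D=\Psi+P,\qquad \varepsilon=\frac{\|D\|}{n},\qquad A=\varepsilon\,\Lambda'D^{-1}.$$

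By CR2 and the condition on the prior, $\|\Psi\|\le C\lambda_{min}(\Psi)$ and $\|P\|\le C\nu$. Adding these gives $\|D\|\le C\lambda_{min}(D)$, so that $I_N\preceq\|D\|D^{-1}\preceq CI_N$. Hence, by CR1 and CR2,

$$A\Lambda\succeq\frac{\Lambda'\Lambda}{n}\succeq cI_r,\qquad \|A\|\le\frac{C\|\Lambda\|}{n}=O\left(\frac1{\sqrt n}\right),\qquad \varepsilon=O\left(\frac{1+\nu}{n}\right). \tag{5}$$

**The identity.** By (4), equation (2) reads

$$\Lambda\Lambda'w+Dw+E_xw=\Lambda F_T+\xi_T.$$

Premultiply by $A$, use $AD=\varepsilon\Lambda'$, and subtract $\varepsilon F_T$ from both sides:

$$(A\Lambda+\varepsilon I_r)(\Lambda'w-F_T)=-\varepsilon F_T+A\xi_T-AE_xw. \tag{6}$$

The matrix on the left is symmetric with eigenvalues at least $c$, so its inverse has norm at most $1/c$. By (3) and (4), the forecast error is $\gamma(\Lambda'w-F_T)+E_{xy}'w$, and $\|w\|\le\|X_T\|/\nu$. Therefore

$$\left|X_T'\hat\beta^{bay}-\gamma F_T\right|\le\frac{\|\gamma\|}{c}\Big(\varepsilon\|F_T\|+\|A\xi_T\|\Big)+\left(\frac{\|\gamma\|}{c}\|A\|\,\|E_x\|+\|E_{xy}\|\right)\frac{\|X_T\|}{\nu}. \tag{7}$$

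**The moments.** We have $\mathbb E\|F_T\|^2=r$. By (5), CR1 and CR2,

$$\mathbb E\|A\xi_T\|^2=\operatorname{tr}(A\Psi A')\le r\|A\|^2\|\Psi\|=O\left(\frac1n\right),\qquad \mathbb E\|X_T\|^2=\operatorname{tr}(\Lambda'\Lambda)+\operatorname{tr}\Psi=O(n).$$

By A1,

$$\mathbb E\|E_x\|^2\le\sum_{i,j}\mathbb E e_{x,ij}^2\le\frac{KN^2}{T},\qquad \mathbb E\|E_{xy}\|^2=\sum_i\mathbb E e_{xy,i}^2\le\frac{KN}{T}.$$

Take expectations in (7) and apply the Cauchy–Schwarz inequality to each term. Since $N=n(p+1)$,

$$\mathbb E\left|X_T'\hat\beta^{bay}-\gamma F_T\right|=O\left(\frac{1+\nu}{n}+\frac1{\sqrt n}+\sqrt{\frac nT}\,\frac{\sqrt n}{\nu}\right)=O\left(\frac\nu n+\frac1{\sqrt n}+\frac{n}{\nu\sqrt T}\right).$$

Substituting (1), with $m/T\to1$, gives the first statement. Markov's inequality gives the second. Q.E.D.

## 6 Appendix B: comparison with the two-stage argument

This appendix is not used in the proof. The two-stage argument is built around the population ridge coefficient

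$$\beta_P=(\Lambda\Lambda'+\Psi+P)^{-1}\Lambda\gamma'.$$

In DGR it consists of a reduction to spherical priors, four lemmas and a corollary. A fair benchmark is the shortest form of that argument known to us, which skips the reduction and replaces their Lemma 3 by the standard identity

$$\hat\beta^{bay}-\beta_P=(S_x+P)^{-1}(E_{xy}-E_x\beta_P). \tag{8}$$

As we recall it, the journal version uses an identity of this kind, and we claim no credit for (8). We have not checked the proofs in De Mol et al. (2008, 2024) against the printed texts. The shortened argument can also deliver the bound in mean without conditions on the amount of shrinkage, so our gain over it lies in the proof and not in the statement. Table 1 lists the steps.

**Table 1: Steps required by each proof**

| Step | DGR (2006) | Shortened with (8) | Appendix A |
|---|---|---|---|
| Second-moment bounds | yes | yes | yes |
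| Eigenvalue bounds for the weighted loadings | yes | yes | yes |
| An $r$-dimensional identity isolating the bias | yes | yes | yes |
| A population ridge problem and its closed-form solution | yes | yes | no |
| A bound on the population coefficients | yes | yes | no |
| Comparison of sample and population coefficients | yes | yes | no |
| Passage from coefficient error to forecast error | yes | yes | no |
| Inversion of a perturbed matrix on an event of high probability | yes | no | no |
| Reduction to a spherical prior | yes | no | no |

The two routes rest on related algebra, since $\beta_P'=\gamma(A\Lambda+\varepsilon I_r)^{-1}A$. The two-stage argument performs the reduction to $r$ dimensions on a population equation and must then transfer the result to the sample. Appendix A performs it directly on a sample equation, so that (6) yields the bias, the idiosyncratic error and the sampling error together.

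This works because of the choice of unknown. The bound $\|(S_x+P)^{-1}\|\le1/\nu$ shows that both $\hat\beta^{bay}$ and $w$ have norm $O_p(\sqrt n/\nu)$. For the coefficients this is too weak: it exceeds the required order $1/\sqrt n$ by the factor $n/\nu$, which diverges under the consistency conditions. For $w$ it is enough, because in the remainder terms $w$ is always multiplied by a sampling error.
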